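\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Random sampling of modulated signals\\ at the bandwidth of their inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the signals built from finitely many band-limited inputs of polynomial growth by sums, products and real phase modulations. We prove that jittered or Poisson samples almost surely distinguish a given signal from every other one whose inputs have total bandwidth below the sampling rate. Neither phases nor spectra need be known. For uniformly jittered samples this threshold is optimal.
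\end{abstract}

\section{Introduction. Band-limited functions, modulation and random sampling}

Let $\mathcal B$ be the space of functions $h$ on $\R^d$ whose Fourier transform, taken with the kernel $e^{-2\pi i\xi\cdot x}$, is a distribution of compact support. This support is the spectrum $\spec h$, and its Lebesgue measure $|\spec h|$ is the \textit{bandwidth}. By the Paley--Wiener--Schwartz theorem, $h$ is entire and
\begin{equation}
|h(z)|\le C(1+|z|)^a e^{\sigma|\im z|},\qquad z\in\C^d, \label{pws}
\end{equation}
for some $C,a,\sigma$. The space $\mathcal B$ is an algebra, closed under differentiation. It contains the polynomials, which have bandwidth zero.

Stable sampling of the square integrable functions with spectrum in a compact set $S$ requires a density of at least $|S|$ \cite{Landau}. Olevskii and Ulanovskii \cite{OU}, and Matei and Meyer \cite{MM}, constructed sets which serve for all compact $S$ of measure below their density. Recent uniqueness results for measurable spectra are in \cite{BFLT}. All these results concern linear spaces of functions of finite bandwidth.

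A chirp $e^{icx^2}$ has infinite bandwidth. Nevertheless, sums of chirps are determined by random samples at any positive rate.

\begin{theorem}
(Collet \cite{Collet}; Carlen and Vilela Mendes \cite{CM}) Perturb the points of $\lambda\Z$ by independent displacements, uniform in $[0,\lambda]$. With probability one, no nonzero uniform limit of finite sums $\sum_j B_je^{i(\omega_jx+c_jx^2)}$, with real $\omega_j,c_j$, vanishes on the resulting set.
\end{theorem}

Collet treated the case $c_j=0$. Polynomial phases of higher degree are discussed in \cite{CM}, and Ferri, Galindo and G\'omez \cite{FGG} obtained random uniqueness sets of density zero for them.

Chirps were introduced in \cite{CM} to describe frequencies that vary in time, and the last section of that paper raises the question of how far the analysis extends. A polynomial phase has only finitely many parameters. A frequency that keeps varying, and carries a message, leads instead to signals such as
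\begin{equation}
f(x)=\sum_{j=1}^k a_j(x)\cos\bigl(p_j(x)+\psi_j(x)\bigr), \label{amfm}
\end{equation}
with unknown real polynomials $p_j$ and unknown real $a_j,\psi_j\in\mathcal B$. These signals form an infinite dimensional nonlinear family. In general they are not band-limited, and even their effective bandwidth grows with the size of the $\psi_j$.

We show that random sampling needs only the bandwidth of the unknown functions,
\[
\beta=\sum_{j=1}^k\bigl(|\spec a_j|+|\spec\psi_j|\bigr).
\]
With jittered or Poisson samples of density $\rho$, a given signal with $\beta<\rho$ is almost surely determined among all such signals. Those with $\beta<\rho/2$ are almost surely all determined at once. The same is true in every dimension, and for any finite combination of sums, products and real phase modulations. Finite sums of chirps have $\beta=0$, which accounts for the arbitrary rate in Theorem 1. Section 3 shows that, for uniform jitter, neither threshold can be improved for the class of all modulated signals. These are uniqueness results. We claim no uniform sampling inequality, which can fail for random sets even in the linear case \cite{BG}.

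Counting unknowns in this way has several precedents. Landau and Miranker \cite{LM} recovered one band-limited input after a known monotone distortion. Sontag \cite{Sontag} proved that $2r+1$ generic measurements identify an analytic family with $r$ parameters. Degrees of freedom per unit time govern the sampling of pulse streams \cite{VMB}, and the factor two for unknown spectra appears in \cite{ME}. Here there are infinitely many parameters, so that a count on a finite window is only approximate, and the difference of two signals may decay at infinity. The proof overcomes this by making the count at exponential precision. I know of no earlier theorem that reaches the rate $\beta$ for the signals (\ref{amfm}).

\section{A uniqueness result for random sampling of modulated signals}

A \textit{formula} $F$ is an expression obtained from variables $u_1,\dots,u_m$ by finitely many additions, multiplications and operations $u\mapsto e^{iu}$. A \textit{modulated signal} is a function
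\begin{equation}
f=F(h_1,\dots,h_m),\qquad h_1,\dots,h_m\in\mathcal B, \label{def}
\end{equation}
in which the argument $u$ of every operation $e^{iu}$ is real on $\R^d$. The $h_j$ are the \textit{inputs}. They may be complex, and may be used several times. Constants and polynomials enter as inputs of bandwidth zero. The \textit{rate} of $f$ is
\[
\beta(f)=\inf\sum_{j=1}^m|\spec h_j|,
\]
the infimum being over all representations (\ref{def}). Clearly $\beta(f-g)\le\beta(f)+\beta(g)$.

This class is much larger than $\mathcal B$. If $h\in\mathcal B$ is real and not affine, then $e^{i\mu h}$ is not of exponential type for any real $\mu\ne0$, yet its rate is at most $|\spec h|$ for all $\mu$. The class contains the signals (\ref{amfm}), and also nested modulations such as $\cos(h_1+h_2\cos h_3)$ with real inputs.

Call a random locally finite set $\Lambda\subset\R^d$ \textit{diffuse} if there is a constant $A$ such that, for every $N$ and every Borel set $E\subset(\R^d)^N$,
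\begin{equation}
\mathbb E\,\#\{(x_1,\dots,x_N)\in E:\ x_1,\dots,x_N\in\Lambda\text{ distinct}\}\le A^N|E|. \label{diffuse}
\end{equation}
A Poisson process of constant intensity is diffuse. So is a \textit{jittered lattice} $\{\lambda n+X_n:n\in\Z^d\}$, where the $X_n$ are i.i.d.\ with a bounded probability density of bounded support, however small.

Throughout, $T$ is a large integer and $B_T=[-T,T]^d$. The \textit{cells} of $B_T$ are its $(2T)^d$ closed unit cubes with integer vertices. The upper density of a set $Z$ is $\overline D(Z)=\limsup\#(Z\cap B_T)/(2T)^d$. When the limit exists it is called the density.

\begin{theorem}
Let $\Lambda$ be a diffuse random set and let $f_0$ be a fixed modulated signal. Almost surely, every modulated signal $f\not\equiv f_0$ satisfies
\[
\overline D\{x\in\Lambda:\ f(x)=f_0(x)\}\le\beta(f).
\]
The exceptional event does not depend on $f$.
\end{theorem}

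\begin{corollary}
Let $\Lambda$ be diffuse and have density $\rho$ almost surely.

(i) Fix a modulated signal $f_0$. Almost surely, any modulated signal of rate less than $\rho$ which agrees with $f_0$ on $\Lambda$ is equal to $f_0$.

(ii) Almost surely, any two modulated signals of rate less than $\rho/2$ which agree on $\Lambda$ are equal.
\end{corollary}

Part (i) is immediate. Part (ii) is the case $f_0=0$, applied to the difference of the two signals.

In contrast with Theorem 1, uniform limits cannot be admitted here. Indeed, take $h(x)=\prod_s\sin(\varepsilon x_s)/(\varepsilon x_s)$. By the Weierstrass theorem, polynomials in a translate of $h$ approximate uniformly a nonzero function supported in any prescribed ball.

Theorem 2 will be deduced from a statement about families of polynomials. Say that $x\in\R^d$ is an \textit{$\epsilon$-zero} of a polynomial $Q$ if, for some multi-index $\alpha$ and some coordinate $s$,
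\begin{equation}
|\partial^\alpha Q(x)|<\epsilon\,|\partial_s\partial^\alpha Q(x)|. \label{near}
\end{equation}

\begin{theorem}
Let $\Lambda$ be diffuse and let $0<\beta<\beta'$. For large $T$, let $Q_T(\theta,x)$ be a nonrandom complex polynomial in $\theta\in\C^{D_T}$ and $x\in\C^d$. Suppose that $D_T\le\beta(2T)^d$ and that the total degree is at most $T^b$, with $b$ a fixed integer. Then there is a constant $K$ such that, almost surely, for all large $T$ and all $\theta$, fewer than $\beta'(2T)^d$ points of $\Lambda\cap B_T$ are $T^{-K}$-zeros of $Q_T(\theta,\cdot)$.
\end{theorem}

The main step is a bound for the real points near a complex variety. We use three standard facts about an irreducible algebraic variety $V\subset\C^N$ of dimension $v$.

\begin{itemize}
\item[(a)] The closure of the image of $V$ under a linear map has degree at most $\deg V$. The degrees of the irreducible components of a set defined by $N$ equations of degree at most $\Delta$ have sum at most $\Delta^N$ \cite{Heintz}.
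\item[(b)] (Lelong) The part of $V$ in a ball of radius $r$ centered on $V$ has $2v$-dimensional volume at least $\pi^vr^{2v}/v!$ \cite{Chirka}.
\item[(c)] (Wirtinger) The volume of a Borel subset of $V$ is the sum of the volumes, counted with multiplicity, of its projections to the $\binom Nv$ coordinate subspaces $\C^v$ \cite{Chirka}. Almost everywhere, the multiplicities are at most $\deg V$.
\end{itemize}

The use of (b) to count separated points is borrowed from Gromov \cite{Gromov}.

\begin{lemma}
Let $D\le N$ and $0<\epsilon\le1/\Delta$. Let $P_1,\dots,P_N$ be polynomials in $(\theta,z)\in\C^D\times\C$ of degree at most $\Delta$. Let $E$ be the set of $t\in[-T,T]^N$ for which some $\theta\in\C^D$ satisfies
\[
|P_n(\theta,t_n)|<\epsilon\,|\partial_zP_n(\theta,t_n)|,\qquad n=1,\dots,N.
\]
Then $|E|\le(96NT\Delta^2)^N\epsilon^{N-D}$.
\end{lemma}

\noindent\textbf{Proof:} Put $r=\Delta\epsilon\le1$, and take $t\in E$ with a corresponding $\theta$. Each $P_n(\theta,\cdot)$ is nonconstant. The identity $P'/P=\sum_l(z-\zeta_l)^{-1}$, over the roots $\zeta_l$, shows that it has a root $z_n$ with $|z_n-t_n|\le r$. The point $(\theta,z_1,\dots,z_N)$ belongs to the algebraic set
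\[
\{P_n(\theta,z_n)=0,\quad n=1,\dots,N\}\subset\C^D\times\C^N,
\]
and the fiber of this set over our $\theta$ is finite. Hence every irreducible component through that point has dimension at most $D$.

Project the components of dimension at most $D$ to $\C^N$ and take closures. By (a) we obtain irreducible varieties $V$, of dimensions $v\le D$, with $\sum\deg V\le\Delta^N$. Every $t\in E$ is within $r$, in each coordinate, of a point of some $V\cap R^N$, where
\[
R=\{\zeta\in\C:\ |\re\zeta|\le T+1,\ |\im\zeta|\le r\}.
\]

Choose a maximal subset of $V\cap R^N$ whose points are at Euclidean distance at least $2r$ from each other. The open balls of radius $r$ about these points are disjoint. They lie in the $N$th power of a rectangle of area $8r(T+2)\le24Tr$. By (b) and (c), the number of points is at most
\[
\binom Nv\deg V\,(24Tr)^v\,\frac{v!}{\pi^vr^{2v}}\le(16NT)^Nr^{-D}\deg V.
\]
The cubes of side $6r$ centered at the real parts of these points, for all the $V$, cover $E$. Thus $|E|\le\Delta^N(96NT)^Nr^{N-D}$, which gives the lemma. $\Box$

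\medskip
\noindent\textbf{Proof of Theorem 3:} Put $N=\lceil\beta'(2T)^d\rceil$, $\Delta=T^b$ and $\epsilon=T^{-K}$, with $K\ge b$. Let $E_T$ be the set of $(x_1,\dots,x_N)\in B_T^N$ such that, for some $\theta$, all the $x_n$ are $\epsilon$-zeros of $Q_T(\theta,\cdot)$. This set is relatively open.

For each $n$ there are at most $d\Delta^d$ possible pairs $(\alpha_n,s_n)$ in (\ref{near}). Fix these pairs, and fix all coordinates of each $x_n$ except the $s_n$th. Lemma 1 applies to the remaining $N$ coordinates, with $P_n$ the restriction of $\partial^{\alpha_n}Q_T$. By Fubini's theorem,
\[
A^N|E_T|\le\bigl(A\,d\Delta^d\,(2T)^{d-1}\,96NT\Delta^2\bigr)^N\epsilon^{N-D_T}\le T^{CN-K(1-\beta/\beta')N}
\]
for large $T$, with $C$ independent of $K$. For $K$ large enough this is at most $T^{-N}$. The theorem follows from (\ref{diffuse}) and the Borel--Cantelli lemma. $\Box$

\medskip
We now pass from signals to polynomials. From here on, inequalities involving $T$ are asserted for all sufficiently large $T$. Let $\Omega_c$ be the set of $z\in\C^d$ within $T^{-c}$, in each coordinate, of a point of $B_T$. Put
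\[
J_Mu(x)=\max_{|\alpha|\le M}|\partial^\alpha u(x)|.
\]
For entire $u$, Cauchy's estimates give
\begin{equation}
J_Mu(x)\le T^{(c+1)M}\sup_{\Omega_c}|u|,\qquad x\in B_T,\quad M\le T. \label{cauchy}
\end{equation}

For every modulated signal $u$ there is a $c$ such that
\begin{equation}
|u|\le T^c\ \text{ on }\Omega_c,\quad\text{and, if $u$ is real on $\R^d$,}\quad|\im u|\le1\ \text{ on }\Omega_c. \label{moderate}
\end{equation}
To see this, note that the first bound implies the second, with a larger $c$, by Cauchy's estimate for the gradient. The first bound holds for inputs by (\ref{pws}). It is preserved by sums and products, and for $e^{iu}$ it follows from the second bound for $u$.

Let $e_n(u)=\sum_{l\le n}(iu)^l/l!$, so that
\begin{equation}
|e^{iu}-e_n(u)|\le e^{-n}\qquad\text{if }|u|\le n/10. \label{taylor}
\end{equation}
A \textit{model} consists of a formula $F$ in $m$ variables, finite unions $U_1,\dots,U_m$ of closed cubes with rational vertices, a rational $\delta\in(0,1)$ and a positive integer $b$. There are countably many models. Given one, put $L=2(1+\delta)T$. Define $Q_T(\theta,z)$ by substituting
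\[
\sum_{\xi\in U_j\cap L^{-1}\Z^d}\theta_{j,\xi}\,e_{T^2}(2\pi\xi\cdot z)
\]
for the $j$th variable of $F$, and replacing every operation $u\mapsto e^{iu}$ by $e_{T^b}$. The total degree of $Q_T$ is bounded by a fixed power of $T$, and the number of parameters is
\begin{equation}
D_T=\Bigl((1+\delta)^d\sum_j|U_j|+o(1)\Bigr)(2T)^d. \label{count}
\end{equation}
The next lemma is a version, at exponential precision, of the classical count of degrees of freedom as duration times bandwidth.

\begin{lemma}
Let $f=F(h_1,\dots,h_m)$ be a modulated signal with $\spec h_j+[-\delta,\delta]^d\subset U_j$ for all $j$. If $b$ is large enough, there are a constant $c$ and parameters $\theta_T$ such that
\[
|f-Q_T(\theta_T,\cdot)|\le T^ce^{-\delta^2T/2}\qquad\text{on }\Omega_c.
\]
\end{lemma}

\noindent\textbf{Proof:} Consider first one input $h$, with its set $U$. Put $q=\lfloor\delta^2T/2\rfloor$ and, for $\zeta\in\C$,
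\[
\kappa(\zeta)=\frac1Z\left(\frac{\sin(\pi\delta\zeta/q)}{\pi\delta\zeta/q}\right)^{2q},\qquad w(\zeta)=\int_{-L/2}^{L/2}\kappa(\zeta-t)\,dt,
\]
where $Z$ is chosen so that $\int_\R\kappa=1$. For large $T$ one has $Z\ge1$. The spectrum of $w$ lies in $[-\delta,\delta]$, and $\sum_{n\in\Z}w(\zeta+nL)=1$. Moreover
\begin{equation}
|\kappa(\zeta)|\le e^{2\pi\delta|\im\zeta|}\min\Bigl(1,\frac{q}{\pi\delta|\zeta|}\Bigr)^{2q}. \label{kappa}
\end{equation}
Suppose that $|\re\zeta|\le T+1$ and $|\im\zeta|\le1$. If $n\ne0$ and $|t|\le L/2$, then $|\zeta+nL-t|\ge|n|\delta T/2$. Hence
\begin{equation}
|w(\zeta)|\le CT,\qquad|w(\zeta+nL)|\le CT(2|n|)^{-2q}\quad(n\ne0). \label{window}
\end{equation}

Let $w_d(z)=\prod_sw(z_s)$, and consider the periodization
\[
H(z)=\sum_{n\in\Z^d}h(z+nL)\,w_d(z+nL).
\]
Its Fourier coefficients are $L^{-d}\widehat{hw_d}(\xi)$, for $\xi\in L^{-1}\Z^d$. They vanish unless $\xi\in U$. By (\ref{pws}) and (\ref{kappa}) they are bounded by a fixed power of $T$. On $\Omega_0$, the bounds (\ref{pws}) and (\ref{window}) give
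\[
|H(z)-h(z)|=\Bigl|\sum_{n\ne0}\bigl(h(z+nL)-h(z)\bigr)w_d(z+nL)\Bigr|\le T^C4^{-q}\le4T^Ce^{-\delta^2T/2}.
\]
Take the Fourier coefficients of $H$ as the parameters belonging to $h$. Since $|\xi\cdot z|=O(T)$, by (\ref{taylor}) the replacement of $e^{2\pi i\xi\cdot z}$ with $e_{T^2}(2\pi\xi\cdot z)$ costs at most $T^Ce^{-T^2}$. This proves the required estimate for each input.

We continue by induction through the formula. Choose $c_0$ so that (\ref{moderate}) holds for all its subexpressions, and take $b\ge c_0+1$. Sums and products preserve the estimate, with a larger $c$. Suppose that $\tilde u$ approximates a real subexpression $u$ as required, with $c\ge c_0$. On $\Omega_c$ we then have $|\tilde u|\le T^{c_0}+1$ and $|\im u|,|\im\tilde u|\le2$. By (\ref{taylor}),
\[
|e^{iu}-e_{T^b}(\tilde u)|\le e^2|u-\tilde u|+e^{-T^b},
\]
which completes the induction. $\Box$

\medskip
It remains to show that a nonzero signal is seldom as flat as the error in Lemma 2. This must hold at every point of a typical cell, because the signal may depend on the sampling set.

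\begin{lemma}
Let $f\not\equiv0$ be a modulated signal. There is a constant $C_f$ with the following property. For every $\varepsilon>0$, with $M=\lfloor\varepsilon T/\log T\rfloor$, the inequality
\[
J_Mf(x)\ge T^{-C_fM}
\]
holds throughout all but $o(T^d)$ of the cells of $B_T$.
\end{lemma}

\noindent\textbf{Proof:} We first remove the exponentials by the classical method of successive differentiation. Put $\mathcal E_0=\mathcal B$. Let $\mathcal E_{r+1}$ consist of the finite sums $\sum_ja_je^{i\varphi_j}$ with $a_j,\varphi_j\in\mathcal E_r$ and $\varphi_j$ real. These are increasing algebras, closed under differentiation, and their union is the set of modulated signals.

We claim that any nonzero $g=\sum_{j=1}^la_je^{i\varphi_j}\in\mathcal E_{r+1}$ is mapped to a nonzero element of $\mathcal E_r$ by some linear differential operator with coefficients in $\mathcal E_{r+1}$. If $l=1$, multiply by $e^{-i\varphi_1}$. If $l>1$, we may assume $a_l\not\equiv0$. Each of the functions
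\[
g_s=a_l\,\partial_sg-(\partial_sa_l+ia_l\,\partial_s\varphi_l)\,g,\qquad s=1,\dots,d,
\]
is a sum of the same kind with $l-1$ terms. If one of them is nonzero, use induction on $l$. If all vanish, then $g/(a_le^{i\varphi_l})$ has zero gradient. So $g$ is a constant multiple of $a_le^{i\varphi_l}$, and we are in the case $l=1$. This proves the claim.

Composing such operators, we find a linear differential operator $\mathcal D$, of some order $k$, whose coefficients are modulated signals and for which $W=\mathcal Df$ is a nonzero element of $\mathcal B$. Apply Leibniz's rule, using (\ref{cauchy}) and (\ref{moderate}) for the coefficients. We obtain
\begin{equation}
J_{M-k}W(x)\le T^{C_1M}J_Mf(x),\qquad x\in B_T, \label{leibniz}
\end{equation}
with $C_1$ independent of $\varepsilon$.

For almost every unit vector $\omega$, the function $t\mapsto W(t\omega)$ is not identically zero. It has exponential type and polynomial growth on $\R$, and therefore \cite[Chapter III]{Koosis}
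\[
\int_\R\frac{\log^-|W(t\omega)|}{1+t^2}\,dt<\infty.
\]
By dominated convergence, $\int_0^{\sqrt dT}\log^-|W(t\omega)|\,dt=o(T^2)$. So the set of $t\in[0,\sqrt dT]$ where $|W(t\omega)|<e^{-\varepsilon T/4}$ has measure $o(T)$. Integrating in polar coordinates, again with dominated convergence, we see that all but $o(T^d)$ cells contain a point $y$ with
\[
|W(y)|\ge e^{-\varepsilon T/4}\ge2T^{-M/2}.
\]

Let $x$ be any point of such a cell. Expand $\zeta\mapsto W(x+\zeta(y-x))$ at $\zeta=0$, and evaluate at $\zeta=1$. The terms of order at most $M-k$ contribute at most $e^dJ_{M-k}W(x)$. By (\ref{pws}) and Cauchy's estimates on $|\zeta|=M$, the other terms contribute at most
\[
CT^ae^{\sigma\sqrt dM}M^{-(M-k)}\le T^{-M/2},
\]
since $\log M\sim\log T$. Hence $J_{M-k}W(x)\ge e^{-d}T^{-M/2}$. With (\ref{leibniz}), this proves the lemma for $C_f=C_1+1$. $\Box$

\medskip
\noindent\textbf{Proof of Theorem 2:} We first specify the event of probability one. For each rational $\delta\in(0,1)$, apply Lemma 2 to $f_0$ and freeze the parameters. This gives nonrandom polynomials $Q^0_T(z)$, of degree bounded by a power of $T$, which approximate $f_0$ as in that lemma. For each model, and each pair of rationals with
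\begin{equation}
(1+\delta)^d\sum_j|U_j|<\beta<\beta', \label{choice}
\end{equation}
Theorem 3 applies to $Q_T(\theta,z)-Q^0_T(z)$, by (\ref{count}). We assume that these countably many conclusions all hold.

We also need that, almost surely, any union of $o(T^d)$ cells of $B_T$ contains only $o(T^d)$ points of $\Lambda$. Given $\gamma,\gamma'>0$, put $N=\lceil\gamma(2T)^d\rceil$. By (\ref{diffuse}), the probability that some union of at most $\gamma'(2T)^d$ cells contains $N$ points of $\Lambda$ is at most
\[
2^{(2T)^d}\,\frac{(A\gamma'(2T)^d)^N}{N!}\le2^{(2T)^d}\Bigl(\frac{eA\gamma'}{\gamma}\Bigr)^N.
\]
This is summable in $T$ when $\gamma'$ is small enough in terms of $\gamma$. The Borel--Cantelli lemma, for a sequence $\gamma\to0$, gives the assertion. We assume it too.

Now let $f\not\equiv f_0$ be any modulated signal, and let $\beta'>\beta(f)$ be rational. Choose a representation of $f$ whose inputs have total bandwidth less than $\beta'$. Their spectra are compact, so there are a model to which Lemma 2 applies and a rational $\beta$ satisfying (\ref{choice}). Let $K$ be the corresponding constant of Theorem 3. Put
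\[
u=f-f_0,\qquad\tilde u=Q_T(\theta_T,\cdot)-Q^0_T,\qquad M=\lfloor\varepsilon T/\log T\rfloor.
\]
By Lemmas 2 and 3 and (\ref{cauchy}), there is a constant $C$, independent of $\varepsilon$, such that
\[
J_M(u-\tilde u)\le T^{CM}e^{-\delta^2T/2}\quad\text{on }B_T,\qquad J_Mu\ge T^{-CM}\quad\text{on the good cells}.
\]
Here all but $o(T^d)$ cells are good. Choose $\varepsilon$ so that $\delta^2/(2\varepsilon)\ge2C+K+2$. Since $M\log T\le\varepsilon T$, the first bound is then at most $T^{-(C+K+2)M}$.

If $x$ lies in a good cell and $u(x)=0$, it follows that
\begin{equation}
|\tilde u(x)|\le T^{-(C+K+2)M},\qquad J_M\tilde u(x)\ge T^{-(C+1)M}. \label{gap}
\end{equation}
Such an $x$ is a $T^{-K}$-zero of $\tilde u$. Otherwise each differentiation would increase the modulus at $x$ by a factor of at most $T^K$. That would give $J_M\tilde u(x)\le T^{KM}|\tilde u(x)|$, contrary to (\ref{gap}).

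By Theorem 3, the good cells contain fewer than $\beta'(2T)^d$ points of $\Lambda$ at which $u$ vanishes. The other cells contain $o(T^d)$ points of $\Lambda$. The upper density in question is therefore at most $\beta'$, and we let $\beta'$ decrease to $\beta(f)$. $\Box$

\medskip
The theorem justifies reconstruction by fitting finitely many samples. Let $\Lambda$ be as in Corollary 1. Fix a formula, compact sets $S_j$ with $\sum|S_j|<\rho$, and a number $a>0$. Let $\mathcal C$ be the class of modulated signals given by this formula, with $\spec h_j\subset S_j$ and $|h_j(x)|\le a(1+|x|)^a$. The inputs are reproduced by convolution with a fixed Schwartz function, so $\mathcal C$ is compact for locally uniform convergence. Fix $f_0\in\mathcal C$. Almost surely, every sequence $f_T\in\mathcal C$ with
\[
\max_{x\in\Lambda\cap B_T}|f_T(x)-f_0(x)|\longrightarrow0
\]
converges locally uniformly to $f_0$, because each of its limit points agrees with $f_0$ on $\Lambda$.

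The theorem also allows for gross errors. Suppose that the samples of a fixed $f_0$ are altered arbitrarily on a set of upper density at most $\tau$. Almost surely, any signal of rate less than $\rho-2\tau$ which fits the altered data, outside a set of upper density at most $\tau$, is equal to $f_0$.

\section{Sampling below the rate}

In this section $\Lambda=\{\lambda n+X_n:n\in\Z^d\}$, with the $X_n$ independent and uniform in $[0,\lambda]^d$. Its density is $\rho=\lambda^{-d}$. A \textit{band} is a closed cube of positive volume, centered at the origin, with sides parallel to the axes.

\begin{theorem}
(i) If $S$ is a band with $|S|>\rho$, then almost surely some nonzero bounded real function with spectrum in $S$ vanishes on $\Lambda$.

(ii) Let $S_j,S_j'$, $1\le j\le k$, be bands with $\sum_j(|S_j|+|S_j'|)>\rho$. Let $\omega_j\in\lambda^{-1}\Z^d$ be such that the $2k$ sets $\pm\omega_j+(S_j\cup S_j')$ are disjoint. Then almost surely two distinct signals of the form
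\[
\sum_{j=1}^ka_j(x)\cos\bigl(2\pi\omega_j\cdot x+\psi_j(x)\bigr),\qquad\spec a_j\subset S_j,\quad\spec\psi_j\subset S_j',
\]
with bounded real $a_j$ and $\psi_j$, agree on $\Lambda$.
\end{theorem}

Part (i) shows that $\rho$ cannot be increased in Corollary 1(i). A smooth partition of the spectrum writes the function in (i) as $g_1-g_2$, where $g_1$ and $g_2$ have bandwidths as close to $|S|/2$ as we wish, or smaller. So $\rho/2$ cannot be increased in Corollary 1(ii). Part (ii) shows that the bandwidths of all the amplitudes and all the phases have to be added. For that particular family we do not decide whether all signals are separated simultaneously at densities between its total bandwidth and twice that value.

Both parts follow from a topological argument of the kind used in the theory of mean dimension \cite{LW}. By scaling, we take $\lambda=1$.

\begin{lemma}
Let $S_1,\dots,S_m$ be bands with $\sum|S_j|>1$, and let $r>0$. Let $G:\R^d\times\R^m\to\R$ be continuous and $\Z^d$-periodic in its first variable. Almost surely there is a nonzero real $v=(v_1,\dots,v_m)$, with $\spec v_j\subset S_j$ and $\|v_j\|_\infty\le r$, such that
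\begin{equation}
G(x,v(x))=G(x,-v(x)) \label{odd}
\end{equation}
for all $x\in\Lambda$.
\end{lemma}

\noindent\textbf{Proof:} Call a real $v$ admissible if it satisfies the stated conditions on spectra and norms. The admissible functions form a compact set for locally uniform convergence.

Choose lattices $\Gamma_j=\ell_j\Z^d$ with $\ell_j^{-d}<|S_j|$ and $\sum\ell_j^{-d}>1$. There are real Schwartz functions $\chi_j$, with spectrum in $S_j$, equal to $1$ at the origin and to $0$ on the rest of $\Gamma_j$. For example, multiply the cardinal sine of $\Gamma_j$ by a real Schwartz function of small spectrum which equals $1$ at the origin. For a small $r'>0$, independent of $T$, all the functions
\[
v_j(x)=r'\sum_{\gamma\in\Gamma_j\cap B_T}c_{j,\gamma}\,\chi_j(x-\gamma),\qquad c\in[-1,1]^D,
\]
are admissible. Here $D$ is the number of pairs $(j,\gamma)$. With $N=(2T)^d$, we have $D-N\ge c_0N$ for a constant $c_0>0$.

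Fix any sequence $(X_n)$. The equations (\ref{odd}) at the $N$ points $n+X_n$, $n\in[-T,T)^d$, ask for a zero of an odd continuous map of $c$ into $\R^N$. The $N$-skeleton of $[-1,1]^D$ is $(N-1)$-connected, and $c\mapsto-c$ acts freely on it. Hence there is an odd continuous map from the $N$-sphere into this skeleton \cite[Section 5.3]{Matousek}. By the Borsuk--Ulam theorem, the equations have a solution in the skeleton. At least $D-N$ of its coordinates are $\pm1$. Therefore $\max_j|v_j|$ reaches $r'$ in at least $c_1N$ cells of $B_T$, where $c_1>0$ depends on neither $T$ nor $(X_n)$.

Let $Y_R$ be the set of sequences $(X_n)$ for which some admissible $v$ has $\max_j\max_{[0,1]^d}|v_j|\ge r'$ and satisfies (\ref{odd}) at $n+X_n$ for all $|n|\le R$. By compactness, $Y_R$ is closed. We have just shown that at least $c_1N-O_R(T^{d-1})$ of the $N$ shifts of any sequence by $n\in[-T,T)^d$ lie in $Y_R$. Taking expectations and letting $T\to\infty$ gives $\Pr(Y_R)\ge c_1$.

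The sets $Y_R$ decrease, so their intersection $Y$ has probability at least $c_1$. By compactness again, each sequence in $Y$ has a nonzero admissible solution on all of $\Lambda$. The union of the shifts of $Y$ is shift invariant, and so has probability one. $\Box$

\medskip
\noindent\textbf{Proof of Theorem 4:} For (i), take $m=1$ and $G(x,v)=v$. For (ii), write $v=(u_j,\psi_j)_{j\le k}$ and take
\[
G(x,v)=\sum_j(1+u_j)\cos(2\pi\omega_j\cdot x+\psi_j).
\]
Lemma 4 gives two signals $G(x,\pm v(x))$ of the required form which agree on $\Lambda$. Their difference is
\[
2\re\sum_j\bigl(u_j(x)+i\psi_j(x)\bigr)e^{2\pi i\omega_j\cdot x}+O(\|v\|_\infty^3).
\]
Because the $2k$ shifted bands are disjoint, each $(u_j+i\psi_j)e^{2\pi i\omega_j\cdot x}$ is recovered from the first term by convolution with a fixed Schwartz function. The supremum norm of that term is therefore at least $c\|v\|_\infty$, with $c>0$ independent of $v$. Since $v\ne0$, the two signals are distinct when $r$ is small enough. $\Box$

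\end{document}
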